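# Representation of Quadratic Splines by Isotonic Hinges

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic spline is a continuously differentiable function on $\mathbb R^n$ with finitely many quadratic pieces. Chen, Madsen and Zhang stated that every such function is a quadratic plus a sum of squared positive parts of affine functions. This fails for $n\ge2$. We prove that every quadratic spline is a quadratic plus a sum of residuals of weighted isotonic regressions, each with at most $n+1$ data values that depend affinely on $x$. The squared positive part is the case of two data values. For fixed $n$ and a bounded number of facets per piece, the number of terms is at most linear in the number of pieces. The bound $n+1$ is sharp, and we determine the least bound for each individual spline. We also show that no fixed bound allows the quadratic to be chosen convex for all strongly convex splines in the plane. Finally, we obtain a corresponding representation of $C^{d-1}$ splines of degree $d$ by linear combinations of $C^{d-1}$ truncated powers.

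**Keywords.** Quadratic Spline, Isotonic Regression, Convexity, Ridge Function, Truncated Power.

## 1 Introduction

A *quadratic spline* is a $C^1$ function $F:\mathbb R^n\to\mathbb R$ whose value at each point is the value of one of finitely many fixed quadratic functions. Such functions arise when quadratic programs, systems of linear inequalities and complementarity problems are turned into unconstrained problems. Many of the resulting splines have the form

$$F(x)=Q(x)+\tfrac12\|(Ax+b)_+\|^2, \tag{1}$$

where $Q$ is quadratic and $z_+$ is the componentwise positive part of $z$. Li and Swetits [11] studied the case of convex $Q$. The main theorem of Chen, Madsen and Zhang [3, Theorem 1] asserts that (1) covers all quadratic splines if $Q$ is allowed to be nonconvex.

That assertion is false for $n\ge 2$. Consider

$$F(x)=\operatorname{dist}(x,K)^2,\qquad K=\{x\in\mathbb R^2: 0\le x_2\le x_1\}.$$

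This convex quadratic spline equals $(-x_2)_+^2$ near $(1,0)$ and $\|x\|^2$ near $(-1,0)$. Its Hessian therefore jumps across one part of the line $x_2=0$ and not across another. For a function of the form (1), the jump is the same at all but finitely many points of a line. The proof in [3] treats the regions one at a time, but the term added for a new region can alter the function on regions already treated.

General representations are known if the terms need not be smooth. Wang and Sun [15] proved that every continuous piecewise affine function is a linear combination of maxima of at most $n+1$ affine functions. This bound is sharp [6, 9], and Koutschan, Ponomarchuk and Schicho [10] found the least bound for a given function. Cui, Chang, Hong and Pang [4] gave an algebraic representation of piecewise linear-quadratic functions. Recently, Hu and Xu [7, Theorem 5.1] proved that the continuous piecewise polynomials of degree at most $d$ on polyhedral partitions are spanned by the functions $\max\{0,\ell_1,\dots,\ell_k\}^r$, with $\ell_i$ affine, $k\le n$ and $1\le r\le d$. For a quadratic spline, this yields terms of both signs that are in general not differentiable. The terms in (1), by contrast, are themselves convex quadratic splines.

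We show that this feature of (1) can be kept. For $t=(t_0,\dots,t_k)$ and positive weights $w=(w_0,\dots,w_k)$, let

$$\phi_w(t)=\min\Big\{\tfrac12\sum_{i=0}^k w_i(t_i-z_i)^2:\ z_0\le z_1\le\dots\le z_k\Big\}. \tag{2}$$

We call $x\mapsto\phi_w(Ax+b)$ an *isotonic hinge of order $k$*, or simply a hinge. It is a convex quadratic spline, and it depends only on the $k$ differences $t_i-t_{i-1}$. For $k=1$,

$$\phi_w(t)=\frac{w_0w_1}{2(w_0+w_1)}(t_0-t_1)_+^2,$$

so (1) describes exactly a quadratic plus hinges of order one.

The paper is organized as follows. In Section 2 we prove that every quadratic spline is a quadratic plus a sum of hinges of order at most $n$, and we bound the number of terms. In Section 3 we find the least order for a given spline. This shows that $n$ is sharp and identifies the splines for which (1) holds. Section 4 shows that $Q$ cannot in general be made convex with hinges of bounded order. Section 5 treats higher degrees, and Section 6 concludes.

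## 2 Representation by Hinges of Order at Most $n$

The first three lemmas hold in every degree $d\ge1$. A *spline of degree $d$* is a $C^{d-1}$ function $F$ on $\mathbb R^n$ with $F(x)\in\{F_1(x),\dots,F_m(x)\}$ for all $x$, where the $F_j$ are distinct polynomials of degree at most $d$. These functions form a vector space.

An *arrangement* is a finite set of hyperplanes, and its *cells* are the components of the complement. A statement holds *generically* on an affine space if it holds outside finitely many proper affine subspaces. We write $\ell'$ for the linear part of an affine map $\ell$. The hyperplane $\{\ell=0\}$ is *parallel* to a vector $a$ if $\ell'(a)=0$.

We begin with the standard local structure; for $d=2$ see [13] and [3, Lemma 2].

**Lemma 1** *Let $F$ be a spline of degree $d$.*

1. *$F$ is a polynomial on each cell of some arrangement.*
2. *For each nonconstant affine function $\ell$ and generic $y\in\{\ell=0\}$, there is a unique number $J_\ell F(y)$ such that $F-J_\ell F(y)\,\ell_+^d$ is a polynomial near $y$.*
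3. *Call $\{\ell=0\}$ a wall of $F$ if $J_\ell F$ is not generically zero. Then $F$ is a polynomial on each cell of the arrangement of its walls. If all walls are parallel to $a$, then $F$ is a polynomial of degree at most $d$ plus a spline that is constant in the direction $a$.*

**Proof:** Let $S_j$ be the closure of the interior of $\{F=F_j\}$. The boundaries of closed sets are nowhere dense, so the $S_j$ cover $\mathbb R^n$. For $i\ne j$, all derivatives of $F_i-F_j$ of order at most $d-1$ vanish on $S_i\cap S_j$. One of these derivatives is a nonzero affine function, so $S_i\cap S_j$ lies in a hyperplane. Each cell of the resulting arrangement is connected, and hence lies in a single $S_j$. This proves part 1.

Two polynomials of degree at most $d$ that agree to order $d-1$ on an open part of $\{\ell=0\}$ differ by a multiple of $\ell^d$. This proves part 2.

Any two cells are joined by a segment that crosses one hyperplane at a time. A crossing changes the polynomial by a multiple of $\ell^d$, and the multiple is zero unless the hyperplane is a wall. This gives the first claim of part 3. For the second, subtract one polynomial piece from $F$. All pieces of the difference, and all cells of the arrangement of walls, are invariant in the direction $a$. □

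Identities between jumps are always understood generically. A *corner* of the hyperplane $H=\{\ell=0\}$ is a set

$$W=\{x:\ \ell(x)=0,\ g_1(x)>0,\dots,g_{k-1}(x)>0\}, \tag{3}$$

where the $g_j$ are affine and $\ell',g_1',\dots,g_{k-1}'$ are linearly independent. Thus $1\le k\le n$, and $W=H$ when $k=1$. The next lemma uses the relations of Varchenko and Gel'fand [14].

**Lemma 2** *Let $g_1,\dots,g_p$ be affine functions, and let $\chi_j$ be the indicator of $\{g_j>0\}$. On a hyperplane $H$, every polynomial in $\chi_1,\dots,\chi_p$ is generically a linear combination of at most $(p+1)^{n-1}$ indicators of corners.*

**Proof:** Consider a product $\prod_{j\in S}\chi_j$. We may assume that no $g_j$ with $j\in S$ vanishes identically on $H$. Suppose that the restrictions of these $g_j$ to $H$ have dependent linear parts. Then some nontrivial combination $\sum_{j\in S}\mu_jg_j$ is a nonpositive constant on $H$. Hence, generically,

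$$\prod_{j\in S,\ \mu_j\ge0}\chi_j\prod_{j\in S,\ \mu_j<0}(1-\chi_j)=0 .$$

Expanding expresses our product through products with fewer factors. By induction, only products with independent linear parts are needed. These are indicators of corners and have at most $n-1$ factors, so there are at most $(p+1)^{n-1}$ of them. □

Let $N(F)$ be the least total number of corners needed to write the jumps of $F$, on all its walls, as linear combinations of indicators of corners. Clearly $N(F+cG)\le N(F)+N(G)$. The jump on one wall is a function of the signs of the equations of the others. Lemma 2 therefore gives

$$N(F)\le M^n\quad\text{if $F$ has at most $M$ walls.} \tag{4}$$

Suppose next that $\mathbb R^n$ is subdivided into $m$ polyhedra of dimension $n$ with disjoint interiors, each with at most $p$ facets, and that $F$ is a polynomial on each. Then $J_\ell F$ is a linear combination of the indicators of the facets lying in $\{\ell=0\}$. Each facet is cut out of its hyperplane by at most $p-1$ inequalities, so

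$$N(F)\le mp^n. \tag{5}$$

Our plan is to cancel the jumps of $F$ corner by corner. This will create new walls, but each of them will be parallel to one of $d+1$ vectors fixed in advance. The following lemma then lowers the dimension.

**Lemma 3** *Let $a_0,\dots,a_d$ be nonzero vectors. Let $R$ be a spline of degree $d$, each wall of which is parallel to at least one $a_i$. Then*

$$R(x)=Q(x)+\sum_{i=0}^d R_i(\rho_i x),$$

*where $Q$ is a polynomial of degree at most $d$, the $\rho_i$ are linear maps onto $\mathbb R^{n-1}$, and the $R_i$ are splines of degree $d$ with $N(R_i)\le2^dN(R)$.*

**Proof:** Let $G$ be a spline with set of walls $\mathcal A$, let $a\ne0$, and let $\mathcal A_a$ consist of the walls parallel to $a$. Take a cell $C$ of $\mathcal A_a$. For $x\in C$ and large $\tau$, the point $x+\tau a$ lies in a cell $C'\subseteq C$ of $\mathcal A$ that depends only on $C$. The threshold for $\tau$ is uniform for bounded $x$. Define $P_aG$ on $C$ to be the polynomial that $G$ has on $C'$.

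Differences of order $d+1$ annihilate polynomials of degree at most $d$. Thus, on any ball and for all large $\tau$,

$$P_aG(x)=\sum_{j=1}^{d+1}(-1)^{j+1}\binom{d+1}{j}G(x+j\tau a).$$

Hence $P_aG$ extends to a spline of degree $d$, and its walls are parallel to $a$.

If $\ell'(a)=0$, then $J_\ell P_aG(y)=\lim_{\tau\to\infty}J_\ell G(y+\tau a)$. For a corner (3), the limit of $1_W(y+\tau a)$ is zero if some $g_j'(a)<0$. Otherwise it is the indicator of the corner defined by those $g_j$ with $g_j'(a)=0$. So the jumps of $P_aG$ are expressed by at most $N(G)$ corners, all invariant in the direction $a$. These corners descend to $\mathbb R^n/\mathbb Ra$. By Lemma 1,

$$N(P_aG)\le N(G),\qquad P_aG=\tilde Q+\tilde G\circ\rho,\qquad N(\tilde G)\le N(G), \tag{6}$$

where $\tilde Q$ is a polynomial of degree at most $d$, $\tilde G$ is a spline on $\mathbb R^{n-1}$, and $\rho$ has kernel $\mathbb Ra$.

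Now let $i<d$, and suppose that each wall of $G$ is parallel to one of $a_i,\dots,a_d$. Write $D_a$ for the derivative in the direction $a$, and put

$$D=D_{a_{i+1}}\cdots D_{a_d}\,(D_{a_d})^i.$$

This operator has order $d$. So $DG$ is constant on cells, and its jump across $\{\ell=0\}$ is

$$d!\;\ell'(a_{i+1})\cdots\ell'(a_d)\;\ell'(a_d)^i\;J_\ell G. \tag{7}$$

This vanishes unless the hyperplane is a wall parallel to $a_i$. Hence $DG$ is constant on each cell of $\mathcal A_{a_i}$, which gives $D(G-P_{a_i}G)=0$. Applying (7) to $G-P_{a_i}G$, we see that each of its walls is parallel to one of $a_{i+1},\dots,a_d$.

Set $G_0=R$ and $G_{i+1}=G_i-P_{a_i}G_i$ for $i<d$. All walls of $G_d$ are parallel to $a_d$, so $G_d=P_{a_d}G_d$ and $R=\sum_{i=0}^dP_{a_i}G_i$. Since $N(G_i)\le2^iN(R)$, the result follows from (6). □

For a corner (3), define the surjective affine map

$$\pi(x)=(g_1(x),\dots,g_{k-1}(x),\ell(x))\in\mathbb R^k.$$

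Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$. We call $a_0,\dots,a_d$ *admissible* for $W$ if any $k$ of the $k+d$ vectors

$$(v_1,\dots,v_{k+d})=(e_1,\dots,e_{k-1},\pi'(a_0),\dots,\pi'(a_d)) \tag{8}$$

are linearly independent. This excludes only a proper algebraic set of tuples $(a_0,\dots,a_d)$. Thus finitely many corners always have a common admissible tuple.

For the rest of this section, $d=2$. We use the classical solution of (2), see [1, Chapter 1]. Form the points

$$(s_i,h_i)=\Big(\sum_{j<i}w_j,\ \sum_{j<i}w_jt_j\Big),\qquad i=0,\dots,k+1. \tag{9}$$

Then the optimal $z_i$ is the slope on $[s_i,s_{i+1}]$ of the greatest convex minorant of these points.

For any points $(s_i,h_i)$ with fixed distinct abscissae, let $E(h)$ be half the integral of the squared slope of their greatest convex minorant. The optimal $z$ is a projection onto a convex cone, so $\sum w_iz_i(t_i-z_i)=0$ and

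$$\phi_w(t)=\tfrac12\sum_iw_it_i^2-E(h). \tag{10}$$

The squared distance to a closed convex set is convex and $C^1$, and the minorant is one of finitely many interpolants. Hence $\phi_w$ is a convex quadratic spline. Conversely, any $k+2$ points with distinct abscissae have the form (9) after sorting and translation, with $t$ linear in $h$. So $E$ is always a quadratic minus a hinge of order $k$.

For a triple of indices $I=\{\alpha,\beta,\gamma\}$ with $s_\alpha<s_\beta<s_\gamma$, put

$$\delta_I(h)=\frac{h_\gamma-h_\beta}{s_\gamma-s_\beta}-\frac{h_\beta-h_\alpha}{s_\beta-s_\alpha},\qquad \kappa_I=\frac{(s_\beta-s_\alpha)(s_\gamma-s_\beta)}{2(s_\gamma-s_\alpha)}.$$

**Lemma 4** *The signs of the $\delta_I(h)$ determine a quadratic piece that gives $E(h)$. In particular, a hinge of order $k$ has at most $\binom{k+2}3$ walls. Suppose that $I$ is the only collinear triple at $\bar h$. If all other points lie above its line, then $E-\kappa_I(\delta_I)_+^2$ is quadratic near $\bar h$. Otherwise $E$ is quadratic near $\bar h$.*

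**Proof:** The minorant interpolates its vertices. These are the two end points, together with each point $\beta$ such that all triples with middle point $\beta$ have $\delta>0$. This proves the first two statements. It also shows that, near $\bar h$, only the middle point $\beta$ of $I$ can change its status.

If some point lies below the line, then $\beta$ lies strictly above a chord from that point to $\alpha$ or to $\gamma$. So $\beta$ is not a vertex near $\bar h$.

If all other points lie above the line, then $\alpha$ and $\gamma$ are vertices. The only possible vertex between them is $\beta$, and it is a vertex exactly when $\delta_I>0$. Let $p,q$ be the horizontal lengths and $\xi,\zeta$ the slopes of the two chords at $\beta$. Inserting $\beta$ increases $2E$ by

$$p\xi^2+q\zeta^2-\frac{(p\xi+q\zeta)^2}{p+q}=\frac{pq}{p+q}(\zeta-\xi)^2=2\kappa_I\delta_I^2 .\qquad\Box$$

The next lemma is the key step. It produces a prescribed corner as a jump while controlling all other walls.

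**Lemma 5** *Let $a_0,a_1,a_2$ be admissible for a corner $W$ of $\{\ell=0\}$. There is a quadratic spline $G_W$ with at most $\binom{n+2}3$ walls such that*

1. *$J_\ell G_W=1_W$, and every other wall of $G_W$ is parallel to $a_0$, $a_1$ or $a_2$;*
2. *$G_W$ is a quadratic plus a linear combination of at most $2^{n-1}$ hinges of order at most $n$.*

**Proof:** The linear relations among the vectors $v_1,\dots,v_{k+2}$ of (8) form a space of dimension two. By admissibility, a nonzero relation has at most one zero coefficient. Hence no coefficient vanishes on the whole space, and there is a relation $(\lambda_i)$ with no zero coefficient. Write a second, independent relation as $(\lambda_is_i)$. The numbers $s_i$ are distinct, because $(\lambda_i(s_i-s_j))_i$ is a nonzero relation for each $j$. They will be our abscissae.

The map $\Gamma h=\sum_i\lambda_ih_iv_i$ sends $\mathbb R^{k+2}$ onto $\mathbb R^k$. Its kernel is spanned by $(1,\dots,1)$ and $(s_1,\dots,s_{k+2})$. Choose an affine map $h(x)$ with $\Gamma h(x)=\pi(x)$.

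Each $\delta_I$ vanishes on $\ker\Gamma$, so $\delta_I=\bar\delta_I\circ\Gamma$ for a nonzero linear form $\bar\delta_I$. Moreover, $\bar\delta_I(v_i)=0$ for $i\notin I$. The zero set of $\delta_I(h(x))$ is therefore the hyperplane

$$H_I=\pi^{-1}\big(\operatorname{span}\{v_i:i\notin I\}\big).$$

By admissibility these hyperplanes are distinct. Let $I_0=\{k,k+1,k+2\}$. Any other triple omits an index of $I_0$, so its hyperplane is parallel to $a_0$, $a_1$ or $a_2$. Also $H_{I_0}=\{\ell=0\}$, so $\delta_{I_0}(h(x))=c\,\ell(x)$ with $c\ne0$.

Let $\ell(x)=0$. Denote by $\eta_j$ the height of $(s_j,h_j(x))$ above the line through the three points of $I_0$. Then $h(x)-\eta\in\ker\Gamma$, and so $\pi(x)=\sum_{j<k}\lambda_j\eta_je_j$. In other words,

$$g_j(x)=\lambda_j\eta_j,\qquad j<k. \tag{11}$$

Put $B_\pm=\{j<k:\pm\lambda_j>0\}$. Write $E_X$ for the function $E$ formed from the points with indices in $X$, and define

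$$G(x)=\sum_{S\subseteq B_-}(-1)^{|S|}E_{I_0\cup B_+\cup S}(h(x)).$$

The walls of $G$ are among the $H_I$. Since $(c\ell)_+^2-c|c|\ell_+^2$ is quadratic, Lemma 4 and (11) give

$$J_\ell G=c|c|\kappa_{I_0}\prod_{j\in B_+}1_{\{\eta_j>0\}}\prod_{j\in B_-}\big(1-1_{\{\eta_j>0\}}\big)=c|c|\kappa_{I_0}1_W .$$

Take $G_W=G/(c|c|\kappa_{I_0})$. Part 2 follows from (10). □

It remains to remove negative coefficients. The following identity extends $t_+^2+(-t)_+^2=t^2$. It is closely related to the identities in [8] for projections onto the chambers of an arrangement. We give a direct proof.

**Lemma 6** *The sum $\sum_\sigma\phi_{w_\sigma}(t_\sigma)$, taken over all orderings $\sigma$ of the pairs $(t_0,w_0),\dots,(t_k,w_k)$, is a quadratic function of $t$.*

**Proof:** For disjoint nonempty index sets $X,Y$, let $\ell_{XY}(t)$ be the weighted mean of $t$ over $Y$ minus the weighted mean over $X$. For a given ordering, the forms $\delta_I$ are the $\ell_{XY}$ for which $X$ is a block of consecutive entries immediately followed by the block $Y$. The signs of the coefficients show that the hyperplane $\{\ell_{XY}=0\}$ determines the unordered pair $\{X,Y\}$.

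Fix a generic point of this hyperplane, and let $\mu$ be the common mean there. Only orderings in which $X$ and $Y$ are adjacent blocks can contribute a jump. Pair these orderings by exchanging the two blocks, keeping the order within each block.

The heights of the points (9) above the line of the collinear triple are the partial sums of $w_j(t_j-\mu)$, minus the partial sum preceding the two blocks. Each block has total zero, so the exchange only permutes these heights. By Lemma 4 and (10), there are two cases near our point. Either both members of a pair are quadratic, or they differ from quadratics by $-\kappa(\ell_{XY})_+^2$ and $-\kappa(-\ell_{XY})_+^2$, with the same $\kappa$. In both cases their sum is quadratic near the point. The whole sum thus has no walls, and Lemma 1 applies. □

We can now prove the main result.

**Theorem 1** *Every quadratic spline $F:\mathbb R^n\to\mathbb R$ can be written as*

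$$F(x)=Q(x)+\sum_{i=1}^M\phi_{w^i}(A_ix+b_i), \tag{12}$$

*where $Q$ is quadratic and each hinge has order at most $n$. One can take $M\le C_nN(F)$, where $C_n$ depends only on $n$. In particular, $M\le C_nmp^n$ if $F$ has $m$ polyhedral pieces with at most $p$ facets each.*

**Proof:** We first obtain (12) with real coefficients in front of the hinges and with at most $c_nN(F)$ terms. We use induction on $n$, starting with $c_0=0$ for functions on a point. We may assume $N(F)>0$, since otherwise $F$ is quadratic.

Fix an equation $\ell$ for each wall and write $J_\ell F=\sum_Wc_W1_W$, using $N(F)$ corners in total. Choose $a_0,a_1,a_2$ admissible for all these corners, and put

$$R=F-\sum_Wc_WG_W .$$

By Lemma 5, $R$ has no jump across a hyperplane parallel to none of $a_0,a_1,a_2$. By (4),

$$N(R)\le\Big(1+\tbinom{n+2}3^n\Big)N(F).$$

Lemma 3 writes $R$ as a quadratic plus three splines of $n-1$ linear forms, and the induction hypothesis applies to each of them. This proves the claim with

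$$c_n=2^{n-1}+12\Big(1+\tbinom{n+2}3^n\Big)c_{n-1}.$$

By Lemma 6, the negative of a hinge of order $k$ is a quadratic plus $(k+1)!-1$ hinges of order $k$. A positive coefficient $c$ is absorbed by $c\phi_w=\phi_{cw}$. Thus (12) holds with $C_n=(n+1)!\,c_n$. The last statement follows from (5). □

Linear growth in $m$ cannot be avoided. The spline $\sum_{j=1}^{m-1}(x_1-j)_+^2$ has $m$ pieces and $m-1$ walls, while each hinge in (12) has at most $\binom{n+2}3$ walls.

## 3 The Least Order of a Representation

We now ask which order a given spline requires. We use the iterated jumps that Koutschan, Ponomarchuk and Schicho [10] used for piecewise affine functions. The definitions and Lemma 7 apply in every degree $d$.

A *flag* of length $r\ge 1$ is a chain $\mathcal H=(H_1,\dots,H_r)$ in which $H_i$ is an oriented hyperplane of $H_{i-1}$, and $H_0=\mathbb R^n$. The tensor of $d$th derivatives of $F$, which for $d=2$ is the Hessian, is constant on cells. Its jump across $H_1$ is a piecewise constant function on $H_1$. Take the jump of that function across $H_2$, and continue. The result is a piecewise constant function $\Delta_{\mathcal H}F$ on $H_r$.

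Call $\mathcal H$ *critical* if $\Delta_{\mathcal H}F$ is not generically zero. Let $\nu(F)$ be the greatest length of a critical flag, and let $\nu(F)=0$ if there is none. We need two simple facts.

* Every member of a critical flag is an intersection of walls. Indeed, by induction, the $i$th jump is constant on the cells that the walls induce on $H_i$. So there are only finitely many critical flags, and $\nu(F)$ is found by finitely many tests.
* If $\mathcal H$ has length at least $\nu(F)$, then $\Delta_{\mathcal H}F$ has no jumps, and is therefore constant.

The first part of the next lemma uses difference operators, a standard device for ridge functions [12]. The second follows the localization argument of [10, Theorem III.5].

**Lemma 7** *Let $F$ be a spline of degree $d$.*

1. *Suppose that every point has a neighborhood on which $F$ is a polynomial plus a finite sum $\sum_if_i(B_ix)$, where the $B_i$ are $k\times n$ matrices and the $f_i$ are arbitrary functions. Then $\nu(F)\le k$.*
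2. *$F$ is a polynomial of degree at most $d$ plus a finite sum of splines of degree $d$, each depending on at most $\nu(F)$ linear forms.*

**Proof:** For part 1, suppose that $\mathcal H$ is critical of length $r>k$. Choose $y\in H_r$ near which $\Delta_{\mathcal H}F$ is a nonzero constant, and take a representation near $y$. Let $U$ be the linear subspace parallel to $H_r$. Since $\dim U=n-r<\dim\ker B_i$, there are vectors $u_i\in\ker B_i\setminus U$.

The translated flag $\mathcal H+u$ is critical for only finitely many classes of $u$ modulo $U$. Choose small numbers $\tau_i$ so that $u_S=\sum_{i\in S}\tau_iu_i$ avoids these classes for every nonempty $S$. This is possible because each condition excludes at most a proper affine subspace of the vectors $(\tau_i)$.

The alternating sum $\sum_S(-1)^{|S|}F(x+u_S)$ cancels every term $f_i(B_ix)$, so it is a polynomial near $y$. But only $S=\emptyset$ contributes to its iterated jump along $\mathcal H$, and that contribution is nonzero near $y$. This is a contradiction.

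For part 2 we use induction on $r=\nu(F)$. If $r=0$, then $F$ is a polynomial. Let $r\ge1$. For each intersection of walls $Z$ of codimension $r$, choose $y_Z\in Z$ lying only on walls that contain $Z$. Let $Q_Z$ be the piece of $F$ on a cell adjacent to $y_Z$.

As in Lemma 1, the pieces of $F-Q_Z$ near $y_Z$ are combinations of powers $\ell^d$ with $\ell=0$ on $Z$. Thus $F-Q_Z$ is positively homogeneous of degree $d$ about $y_Z$ in a small ball. Let $F_Z$ be its homogeneous extension to $\mathbb R^n$. This is a spline that is invariant under translations along $Z$, and all its walls contain $Z$. In particular, it depends on $r$ linear forms.

A critical flag of $F_Z$ has length at most $r$, and it can have length $r$ only if it ends in $Z$. For a flag ending in $Z$, the iterated jumps of $F$ and $F_Z$ are constant and agree near $y_Z$, so they are equal. Hence $\nu(F-\sum_ZF_Z)<r$, and the induction hypothesis applies. □

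**Theorem 2** *For a quadratic spline $F$ on $\mathbb R^n$ and $1\le k\le n$, the following are equivalent.*

1. *$F$ has a representation (12) with hinges of order at most $k$.*
2. *Near every point, $F$ is a quadratic plus a finite sum of arbitrary functions, each depending on $k$ linear forms.*
3. *$\nu(F)\le k$.*

**Proof:** A hinge of order $k$ depends on $k$ linear forms, so 1 implies 2. Part 1 of Lemma 7 shows that 2 implies 3. If 3 holds, decompose $F$ by part 2 of Lemma 7 and apply Theorem 1, in dimension at most $k$, to each term. This gives 1. □

Thus allowing arbitrary functions in place of hinges never lowers the number of linear forms needed per term.

**Corollary 1** *A quadratic spline has the form (1) if and only if the jump of its Hessian is generically constant along each hyperplane. For every $n\ge1$ and all positive weights, the spline $\phi_w(x_1,\dots,x_n,0)$ has $\nu=n$. Hence the order $n$ in Theorem 1 cannot be lowered, even for convex splines.*

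**Proof:** The first statement is Theorem 2 with $k=1$. For the second, put $t=(x_1,\dots,x_n,0)$ and

$$\ell=t_1-t_0,\qquad g_j=\sum_{i=2}^jw_i(t_i-t_1),\quad j=2,\dots,n.$$

These $n$ forms are coordinates on $\mathbb R^n$. On $\{\ell=0\}$ the first three points of (9) are collinear, and the $g_j$ are the heights of the other points above their line. By Lemma 4, the jump there is a nonzero multiple of the indicator of $\{g_2>0,\dots,g_n>0\}$. Setting $\ell,g_2,\dots,g_n$ to zero in turn gives a critical flag of length $n$. □

## 4 Convex Quadratic Splines

All hinges in (12) are convex, so one may hope that $Q$ can be chosen convex when $F$ is. The corresponding question for (1) is the subject of [3, Section 3]. We show that no bound on the order achieves this, even locally and in two variables.

**Theorem 3** *For every $k\ge 1$ there is a strongly convex quadratic spline on $\mathbb R^2$ that is not, in any neighborhood of its minimizer, a convex quadratic plus a finite sum of hinges of order at most $k$.*

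**Proof:** Put $K=\binom{k+2}3$, $m=13(K+1)$ and $\theta=2\pi/m$. For $j$ modulo $m$, let $u_j=(\cos j\theta,\sin j\theta)$, and let $u_j^\perp$ be its rotation through a right angle. For a quadratic spline $G$, define the linear functional

$$\Psi(G)=\sum_{j=1}^{m}\frac{d^2}{d\tau^2}G(u_j+\tau u_j^\perp)\Big|_{\tau=0+}.$$

We claim that

$$\Psi(G)\ge(1-\cos\theta)\,G(u_0) \tag{13}$$

whenever $G$ is convex, is positively homogeneous of degree two, and has at most $K$ walls.

Such a $G$ is nonnegative, and its walls pass through the origin. Let $\mu$ be its maximum on the unit circle, attained at $e$. Then $\nabla G(e)=2\mu e$, and convexity gives $G(x)\ge\mu(2e^Tx-1)$. So $G\ge\mu/2$ on the arc $e^Tx\ge3/4$, whose length lies strictly between $1$ and $\pi$.

The walls meet this arc in at most $K$ points. Some open subarc of length greater than $1/(K+1)>2\theta$ therefore meets no wall. It contains two consecutive points $u_j,u_{j+1}$. On the corresponding sector, $G(x)=\frac12x^TPx$ with $P\succeq0$.

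All terms of $\Psi(G)$ are nonnegative. The matrix $u_j^\perp(u_j^\perp)^T+u_{j+1}^\perp(u_{j+1}^\perp)^T$ has least eigenvalue $1-\cos\theta$. Hence

$$\Psi(G)\ge(1-\cos\theta)\operatorname{tr}P\ge2(1-\cos\theta)G(u_j)\ge(1-\cos\theta)\mu,$$

which proves (13).

Let $F_0(x)$ be the squared distance in $\mathbb R^3$ from $(x,0)$ to the polyhedral cone

$$\{(y,\eta):\ u_j^Ty\le\eta\ \text{ for all } j\}.$$

This is a convex quadratic spline, positively homogeneous of degree two. The projection of $(u_j,0)$ onto the $j$th half-space is $(u_j/2,1/2)$, which satisfies all other inequalities strictly. So $F_0(x)=\frac12(u_j^Tx)^2$ near $u_j$. It follows that $\Psi(F_0)=0$ and $F_0(u_0)=\frac12$.

Take $F=F_0+\epsilon\|x\|^2$ with $0<4m\epsilon<1-\cos\theta$. This spline is strongly convex with minimizer $0$. Since $\Psi(F)=2m\epsilon$, it violates the inequality (13).

Suppose that $F=\sum_iG_i$ near $0$, where each $G_i$ is a convex quadratic or a hinge of order at most $k$. By Lemma 4, each $G_i$ has at most $K$ walls. Near $0$, the function $G_i(x)-G_i(0)-\nabla G_i(0)^Tx$ is positively homogeneous of degree two. Its homogeneous extension $\hat G_i$ is a convex quadratic spline with at most $K$ walls, and $F=\sum_i\hat G_i$. Summing (13) over the $\hat G_i$ gives (13) for $F$, a contradiction. □

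## 5 Splines of Higher Degree

In degree $d$ we replace hinges by multivariate truncated powers. Let $v_1,\dots,v_{k+d}\in\mathbb R^k$ be such that any $k$ of them are independent and some linear form is positive on all of them. The truncated power $T(\cdot\,|\,v)$ is defined by

$$\int_{\mathbb R^k}T(z\,|\,v)f(z)\,dz=\int_{\mathbb R_+^{k+d}}f\Big(\sum_i\tau_iv_i\Big)\,d\tau \tag{14}$$

for smooth $f$ of compact support. We use the classical fact that, under these assumptions, $T(\cdot\,|\,v)$ is $C^{d-1}$ and is a polynomial of degree at most $d$ on each cell of the arrangement of hyperplanes spanned by $k-1$ of the $v_i$; see [5, 2]. If $\pi$ is an affine map onto $\mathbb R^k$, we call $T(\pi(x)\,|\,v)$ a *smooth truncated power of order $k$*.

**Theorem 4** *Let $d\ge1$. Every $C^{d-1}$ spline $F$ of degree $d$ on $\mathbb R^n$ is a polynomial of degree at most $d$ plus a linear combination of at most $C_{n,d}N(F)$ smooth truncated powers of order at most $n$, where $C_{n,d}$ depends only on $n$ and $d$. For $1\le k\le n$, a finite representation with orders at most $k$ exists if and only if $\nu(F)\le k$.*

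**Proof:** We supply the analogue of Lemma 5. Let $a_0,\dots,a_d$ be admissible for a corner (3). Then $\ell'(a_i)\ne0$. Rescaling the $a_i$ affects neither admissibility nor parallelism, so for this corner we may assume $\ell'(a_i)=1$.

For small $\epsilon>0$, the form $z_k+\epsilon\sum_{j<k}z_j$ is positive on all the vectors (8). Put $G_W(x)=d!\,T(\pi(x)\,|\,v)$. This spline has at most $\binom{n+d}{d+1}$ walls. Each of them, other than $\{\ell=0\}$, is parallel to some $a_i$.

By (14), differentiating $T$ as a distribution in the direction $v_i$ deletes $v_i$ from the list. Hence $D_{v_k}\cdots D_{v_{k+d}}T$ is Lebesgue measure on the positive orthant of $\{z_k=0\}$. On the other hand, near a generic point of $\{z_k=0\}$, $T$ is a polynomial of degree at most $d$ plus $J\,(z_k)_+^d$ for some constant $J$. There the same derivative is $d!\,J$ times Lebesgue measure on the hyperplane. Comparing the two gives $J_\ell G_W=1_W$.

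Now expand the jumps of $F$ as $\sum c_W1_W$ with $N(F)$ corners, and choose a common admissible tuple. Every wall of $R=F-\sum c_WG_W$ is parallel to some $a_i$. By (4), $N(R)\le\big(1+\binom{n+d}{d+1}^n\big)N(F)$. Lemma 3 and induction on $n$ prove the first statement. The second follows from the first and Lemma 7. □

## 6 Concluding Remarks

Formula (1) describes exactly the quadratic splines whose Hessian jumps are constant along hyperplanes. These form the first level, $\nu(F)\le1$, of a strictly increasing sequence of classes that ends with all quadratic splines at level $n$. At level $k$, the functions are exactly the sums of a quadratic and isotonic regression residuals with at most $k+1$ affine data values. In particular, every quadratic spline is a quadratic plus explicit smooth convex terms whose size depends only on $n$.

The constant $C_n$ from our proof grows quickly with $n$, and we have not tried to optimize it. We also leave open which convex splines admit a representation (12) with convex $Q$. Theorem 3 shows that strong convexity is not enough.
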